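# A SHORT CONVERGENCE PROOF FOR HAN'S ALGORITHM WITH A GENERAL PROJECTION-BASED INNER SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A transportation problem whose demand exceeds its supply leads to an inconsistent system of linear inequalities, which Han's algorithm solves in the least squares sense. Carp, Popa and Serban replaced the pseudoinverse in this algorithm by a general projection method. Their main theorem says that, if enough inner iterations are performed at every step, the gradients tend to zero and the residuals tend to the optimal residual. We give a short, self-contained proof. One identity, used twice, yields both the decrease of the objective and a bound on the distance to the optimal residual. We also show that a fixed number of inner iterations suffices for methods of Kaczmarz Extended type, but not for every method in the general class.*

**Key words:** *inconsistent linear inequalities, least squares solutions, Han's algorithm, projection-type algorithms, transportation problem*

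## 1. Introduction

A transportation problem asks for the cheapest shipments $w_{ij}\ge 0$ from sources with supplies $s_i$ to destinations with demands $r_j$, subject to

$$\sum_j w_{ij}=s_i,\qquad \sum_i w_{ij}\ge r_j .$$

If $\sum_i s_i<\sum_j r_j$, no such shipments exist, and one is led to an inconsistent system $Ax\le b$. In what follows, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are arbitrary. A least squares solution of the system is a minimizer of the convex function

$$f(x)=\tfrac12\|(Ax-b)_+\|^2,\qquad\text{with gradient}\quad f'(x)=A^T(Ax-b)_+ . \tag{1.1}$$

Here $y_+$ is the componentwise positive part of $y$, and norms are Euclidean or spectral.

It is classical that a minimizer exists (Han, 1980; Contesse et al., 2017). Indeed, minimizing $f$ amounts to finding the point nearest to $b$ in the cone $\{Ax+y: x\in\mathbb R^n,\ y\ge0\}$, which is finitely generated and hence closed. We fix a minimizer $x^*$ and put $z^*=(Ax^*-b)_+$, so that $A^Tz^*=0$.

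To each point $x$ we attach

$$z=(Ax-b)_+,\qquad I=\{i:(Ax)_i\ge b_i\},\qquad B=A_I,\qquad c=b_I-Bx, \tag{1.2}$$

where the subscript $I$ selects rows. Han (1980) searches from $x$ in the direction $B^+c$, the minimal norm least squares solution of $Bd=c$. Carp et al. (2015) approximated this direction by the Kaczmarz Extended (**KE**) method. Carp et al. (2016) allowed any method in the class General Projections with Correction (**GPC**), recalled in Section 2. This gives the following algorithm.

**Algorithm HGPC.** *Choose $x^0\in\mathbb R^n$. For $k=0,1,\dots$, as long as $f'(x^k)\neq0$:*

**Step 1.** *Form $B$ and $c$ at $x^k$. Let $d$ be the result of $J_k\ge1$ iterations of **GPC** for $Bd=c$, started at zero.*

**Step 2.** *Let $\lambda_k$ be the smallest minimizer of $\lambda\mapsto f(x^k+\lambda d)$.*

**Step 3.** *Put $x^{k+1}=x^k+\lambda_kd$.*

If the algorithm stops, we extend $(x^k)$ by repeating its last term. We write $z^k=(Ax^k-b)_+$. The main result of Carp et al. (2016), their Theorem 3, is that with enough inner iterations

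$$f'(x^k)\to0\qquad\text{and}\qquad z^k\to z^*. \tag{1.3}$$

Their proof shows that **GPC** eventually reaches the accuracy

$$\|B(d-B^+c)\|\le C_1\|Bd\|,\qquad \|d-B^+c\|\le C_2\|Bd\|, \tag{1.4}$$

with $C_1<1$. For the passage from (1.4) to (1.3), it relies on the convergence theorem of Carp et al. (2015). We prove both parts here.

The delicate assertion is $z^k\to z^*$, because $f$ may have unbounded level sets. The customary argument for Han-type methods first proves $f'(x^k)\to0$. It then takes an accumulation point of $(z^k)$, shows that this is the residual of some point, checks that this point is optimal, and uses the uniqueness of the optimal residual. Alternatively, one can invoke the error bound of Hoffman (1952).

We replace this part by a single application of the Cauchy–Schwarz inequality (Lemma 1). The idea is that only the rows in $I$ enter the estimate, and on those rows $Ax^k$ is bounded even if $x^k$ is not. The convergence of the gradients then follows from that of the residuals. We need neither the second inequality in (1.4) nor a prior proof that $z^*$ is unique.

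The other ingredients are known. The descent estimate, with a constant taken over the finitely many row submatrices of $A$, is the usual one for Han's method (Han, 1980; Bramley and Winnicka, 1996). A similar estimate for inexact Newton directions appears in Golikov and Kaporin (2019). The quadratic majorization used in (2.8) underlies the fixed matrix iteration of Dax (2009). The error recursion (2.7) is the one in Carp et al. (2016), and convergence of **GPC** itself is treated by Nicola et al. (2011) and Bobe et al. (2015). Our account of the arguments published before 2016 is from memory and from later descriptions, and no proof below depends on it.

Section 2 contains the proof. Section 3 examines when $J_k$ can be kept constant.

## 2. Convergence of Han's algorithm with a projection-based inner solver

We denote range and null space by $\mathcal R$ and $\mathcal N$. In the notation (1.2), let

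$$p=BB^+c$$

be the orthogonal projection of $c$ onto $\mathcal R(B)$, with $p=0$ if $I$ is empty. The inner solver is due to Nicola et al. (2011).

**Algorithm GPC.** *Starting from $d^0=0$, compute*

$$d^{j+1}=Qd^j+Rc+v^j. \tag{2.1}$$

On each subproblem $(B,c)$ we make the assumptions of Carp et al. (2016). For some $q,\delta\in[0,1)$ and $C\ge0$,

$$Q=\mathrm{Id}-RB,\qquad \|Qu\|\le q\|u\|\quad\text{for all }u\in\mathcal R(B^T), \tag{2.2}$$

$$\mathcal R(R)\subseteq\mathcal R(B^T),\qquad v^j\in\mathcal R(B^T), \tag{2.3}$$

$$\|\gamma^j\|\le C\delta^j,\qquad\text{where }\gamma^j=v^j+R(c-p). \tag{2.4}$$

Since $d^{j+1}=d^j+R(c-Bd^j)+v^j$, all the $d^j$ lie in $\mathcal R(B^T)$.

The vector $z$ equals $-c$ on $I$ and vanishes elsewhere, and $c-p$ is orthogonal to $\mathcal R(B)$. This gives the identity on which the proof rests:

$$\langle z,Au\rangle=-\langle p,Bu\rangle\qquad\text{for all }u\in\mathbb R^n. \tag{2.5}$$

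In particular, $f'(x)=0$ if and only if $p=0$.

**Lemma 1.** *At every point $x$,*

$$\|z-z^*\|^2\le\big(\|z\|+\|Ax^*-b\|\big)\,\|p\|. \tag{2.6}$$

*Proof.* For real $s,t$ we have $(s_+-t_+)^2\le(s_+-t_+)(s-t)$. Using this in each component, then $A^Tz^*=0$, then (2.5), we get

$$\|z-z^*\|^2\le\langle z-z^*,A(x-x^*)\rangle=\langle z,A(x-x^*)\rangle=\langle p,B(x^*-x)\rangle .$$

Now $B(x^*-x)=c+(Ax^*-b)_I$ and $\|c\|=\|z\|$, so the Cauchy–Schwarz inequality gives (2.6). ∎

**Theorem 1.** *Consider **HGPC** with any starting point, under the assumptions (2.2)–(2.4).*

*(a) Let $C_1,C_2>0$. At each step, (1.4) holds for all $J_k$ beyond a threshold that depends only on $C_1$, $C_2$, $B$, $q$, $\delta$ and $C/\|p\|$. If the last three can be chosen to depend on $B$ alone, then one threshold serves for all steps and all starting points.*

*(b) If the first inequality in (1.4) holds at every step with the same $C_1\in[0,1)$, then Step 2 is well defined, $z^k\to z^*$ and $f'(x^k)\to0$.*

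*In particular, (1.3) holds whenever each $J_k$ is large enough.*

*Proof.* (a) A step is taken only if $p\ne0$. By (2.2), $B^+c=QB^+c+Rp$. Subtracting this from (2.1), we see that the errors $\varepsilon^j=d^j-B^+c\in\mathcal R(B^T)$ satisfy

$$\varepsilon^0=-B^+p,\qquad \varepsilon^{j+1}=Q\varepsilon^j+\gamma^j. \tag{2.7}$$

Hence $\|\varepsilon^j\|\le a_j\|p\|$, where $a_0=\|B^+\|$, $a_{j+1}=qa_j+\kappa\delta^j$ and $\kappa=C/\|p\|$. Summing this recursion gives $(1-q)\sum_{j\le N}a_j\le a_0+\kappa/(1-\delta)$ for every $N$, so $a_j\to0$.

Since $\|Bd^j\|\ge(1-\|B\|a_j)\|p\|$, both inequalities in (1.4) hold once $a_j$ is small enough in terms of $C_1$, $C_2$ and $\|B\|$. The last assertion of (a) follows because $A$ has finitely many row submatrices.

(b) Consider the step from $x=x^k$. The hypothesis reads $\|Bd-p\|\le C_1\|Bd\|$. With $\eta=1-C_1>0$ and (2.5), it gives

$$\|p\|\le2\|Bd\|,\qquad \langle z,Ad\rangle=-\langle p,Bd\rangle\le-\eta\|Bd\|^2<0 .$$

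The function $\lambda\mapsto f(x+\lambda d)$ has the form (1.1) in one unknown and has negative slope at $0$. Its minimizers therefore form a nonempty closed subset of $(0,\infty)$, so $\lambda_k$ exists.

Choose $K>0$ with $\|AB^+\|\le K$ for all row submatrices $B$ of $A$. As $d\in\mathcal R(B^T)$, we have $d=B^+Bd$, and so $\|Ad\|\le K\|Bd\|$. Compare $\lambda_k$ with the step length $t=\eta/K^2$. Since $A(x+td)-b\le z+tAd$ componentwise,

$$\|z^{k+1}\|^2\le\|z^k+tAd\|^2\le\|z^k\|^2-\frac{\eta^2}{K^2}\|Bd\|^2\le\|z^k\|^2-\frac{\eta^2}{4K^2}\|p^k\|^2, \tag{2.8}$$

where $p^k$ is the vector $p$ at $x^k$.

Thus $\|z^k\|$ is nonincreasing and $p^k\to0$. This is also true if the algorithm stops, since $p^k=0$ from then on. Lemma 1 now gives $z^k\to z^*$, and therefore $f'(x^k)=A^Tz^k\to A^Tz^*=0$. ∎

**Remark 1.** Part (b) uses the inner solver only through $d\in\mathcal R(B^T)$. If both inequalities in (1.4) hold with fixed $C_1<1$ and $C_2$, even this is unnecessary. In that case $\|d\|\le(2\|B^+\|+C_2)\|Bd\|$, which again provides a constant $K$ with $\|Ad\|\le K\|Bd\|$. So the same lines prove, for an arbitrary inner solver, the earlier result quoted as Theorem 2 in Carp et al. (2016).

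## 3. Examples

This section is not needed for the proof. Carp et al. (2016) use one inner iteration count $J$ for all steps, but the threshold in their proof depends on the subproblem through the ratio $C/\|B^+c\|$ in their formula (2.20). Ours depends on it through the comparable ratio $C/\|p\|$. Theorem 1(b) covers every fixed $J$ for which (1.4) holds at all steps with one $C_1<1$. The examples show that such a $J$ exists for extended methods, and that (2.2)–(2.4) alone do not guarantee one.

**Example 1 (a fixed count suffices for extended methods).** Consider an inner solver of the form

$$y^0=c,\qquad y^{j+1}=\Phi y^j,\qquad d^{j+1}=Qd^j+R(c-y^{j+1}). \tag{3.1}$$

Assume that $Q$, $R$ and $\Phi$ depend only on $B$, that $Q$ and $R$ are as in (2.2)–(2.3), and that the powers $\Phi^j$ converge to the orthogonal projector $P$ onto $\mathcal N(B^T)$. The method **KE** has this form, with $\Phi$ a sweep of projections onto the hyperplanes orthogonal to the columns of $B$ (Popa, 1998). The extended diagonal weighting method of Popa (2010) follows the same pattern.

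We have $\Phi P=P\Phi=P$, hence $(\Phi-P)^j=\Phi^j-P\to0$. So $\Phi-P$ has spectral radius less than one, and its powers decay geometrically. Since $v^j=-R\Phi^{j+1}c$ and $c-p=Pc$,

$$\gamma^j=-R\Phi^{j+1}p=-R(\Phi-P)^{j+1}p .$$

Thus (2.4) holds with $\delta$ and $C/\|p\|$ depending only on $B$. By Theorem 1, every sufficiently large fixed $J$ gives (1.3) from every starting point.

**Example 2 (no fixed count need suffice in general).** Take the four inequalities $\pm x_1\le-1$, $\pm x_2\le-1$ in the plane. On the square $[-1,1]^2$ we have

$$B=A,\qquad B^+c=-x,\qquad f(x)=2+\|x\|^2,$$

so $x^*=0$. Let $e_1,e_2$ be the standard basis vectors. For every subproblem choose

$$R=B^+,\qquad Q=\mathrm{Id}-B^+B,\qquad v^j=2^{-j}B^+Be_1 .$$

Then $\gamma^j=v^j$, and (2.2)–(2.4) hold with $q=0$, $C=1$ and $\delta=1/2$.

Fix any $J\ge1$, put $u=2^{1-J}e_1$, and start from $x^0=e_2$. At a point $x$ of the square, Step 1 returns $d=u-x$. Hence $x^1$ is the point of the segment from $e_2$ to $u$ that is nearest to the origin, and it lies strictly between the endpoints. Every later search is along the same line, so $x^k=x^1\ne0$ for all $k\ge1$. Both assertions in (1.3) fail.

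## 4. Conclusions

We have proved the convergence theorem for **HGPC** without using any earlier convergence result for Han's algorithm or for the inner solver. With enough inner iterations, the line search forces the projections $p^k$ to zero, and Lemma 1 turns this directly into convergence of the residuals. The number of inner iterations can be fixed in advance for the methods of Example 1. For the whole class **GPC** it must be allowed to depend on the step.
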